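# Deterministic projection methods for convex feasibility problems: universal controls and convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive projections onto $m$ closed convex sets with linear regularity constant $\kappa$ need $O(\kappa\log(1/\epsilon))$ steps when the sets are drawn at random. In cyclic order they may need about $m^2$ times more. We show that, for every $m$ and every choice of positive sampling probabilities, there is one periodic order that attains the randomized bounds up to an absolute constant, in the following sense. If $P$ is its period, the sublinear bound for the average iterate holds at every multiple of $P$, and under linear regularity $O((\kappa+P^2)\log(1/\epsilon))$ steps suffice. The order does not depend on the sets, the dimension or the starting point. Its period is extremely large, so the linear rate is matched only for very ill-conditioned problems. For every fixed $\eta\in(0,1]$ we also give an explicit order, with period polynomial in $m$, whose complexity bound loses a factor $O(m^\eta)$ and an additive polynomial in $m$.

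## 1. Introduction

The *convex feasibility problem* asks for a common point of given closed convex sets. Image reconstruction, treatment planning and signal recovery lead to instances with so many constraints that it is natural to handle them one at a time. The method of successive projections [2, 4] does this, and its only design choice is the *control*, the order in which the sets are visited.

For an independent random control the theory is sharp. Linear rates were proved in [13] for equations, in [7] for linear inequalities and in [10] for convex sets. Necoara, Richtárik and Patrascu [9] unified these results through the expected squared distance to a random set and its linear regularity constant $\kappa$. With one projection per step, their bounds contain no other parameter. One of their reasons for randomizing is that rates for cycle-based controls are hard to obtain.

This difficulty is real. Sun and Ye [14] showed that, already for $m$ hyperplanes, every cyclic order can be slower than the random one by a factor of order $m^2$. In the equivalent language of coordinate descent, they asked whether a large gap persists for all deterministic methods. For linear systems, a data-dependent ordering obtained by matrix paving removes a logarithm from the cyclic bound [12], and tight bounds for the cyclic Kaczmarz method appear in [15]. Random permutations match independent sampling for coordinate descent [18], but they are again random. In the worst case, the deterministic bounds in all these works lose a power of $m$.

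For one fixed linear system, a typical long random word is a good deterministic control, because it can be tested on a basis. This argument does not apply to nonlinear projections in arbitrary dimension, where the sets and the starting point can be fitted to the word.

*Contributions*. We prove that a single deterministic control recovers both randomized rates of [9] for all finite families of convex sets, with no loss in $m$ in the leading term.

$(i)$ For given $m$ and sampling probabilities, there is a periodic control that satisfies the sublinear bound of [9] up to an absolute constant, at multiples of its period $P$. Under linear regularity it needs $O((\kappa+P^2)\log(1/\epsilon))$ projections (Theorem 4). The constants contain no logarithm of $m$ or of the dimension.

$(ii)$ The period in $(i)$ is of tower type. An explicit control needs $O_\eta((m^\eta\kappa+m^{C_\eta})\log(1/\epsilon))$ projections, for any fixed $\eta\in(0,1]$ (Theorem 5).

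$(iii)$ The main tool is a decorrelation theorem (Theorem 1). It lists the elements of a finite set so that no sequence of vectors of small *action* can correlate with the list, with a constant independent of the size of the set.

These results show what the control alone can achieve, and are not proposed as practical algorithms. Methods with momentum form a different class: a restarted fast gradient method needs $O(m\sqrt\kappa\log(1/\epsilon))$ projections [8].

Several ingredients are borrowed. The action is a discrete relative of the Brezis–Ekeland functional [3]. Lemma 3 uses Rademacher–Menshov chaining and the Gram–Schmidt walk [1]. Lemma 4 combines an online proximal regret inequality (cf. [17]), noise operators [11] and antithetic sampling based on [16]. The generator in Section 4.3 recycles seeds in the spirit of [6], whose dimension-free analysis for permutation branching programs is in [5].

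*Notations*. We work in a real Hilbert space $H$ and write $[m]=\{1,\dots,m\}$. The projection onto a closed convex set $Y$ is $\Pi_Y$, and the distance to it is $\mathrm{dist}_Y$. For a random vector, $\|x\|_2^2=\mathbf E\|x\|^2$, $\mathrm{Var}\,x=\|x-\mathbf Ex\|_2^2$ and $\mathrm{Var}(x|\sigma)=\|x-\mathbf E[x|\sigma]\|_2^2$. Finite sets carry the uniform distribution unless stated otherwise. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\log$ has base 2.

## 2. Problem formulation

Let $X_1,\dots,X_m\subseteq H$, $m\ge2$, be nonempty closed convex sets with intersection $X$. Given positive probabilities $p_i$, put
$$F(x)=\frac12\sum_{i=1}^m p_i\,\mathrm{dist}^2_{X_i}(x).$$
The family is *linearly regular* with constant $\kappa$ if $X\neq\emptyset$ and
$$\mathrm{dist}_X^2(x)\le 2\kappa F(x)\qquad\forall x\in H.\tag{1}$$
The randomized method projects at each step onto $X_i$ with probability $p_i$. Write $\hat x^k=\frac1k\sum_{t<k}x^t$. By [9], when $X\ne\emptyset$,
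$$\mathbf EF(\hat x^k)\le\frac{\mathrm{dist}_X^2(x^0)}{2k},\qquad \mathbf E\,\mathrm{dist}_X^2(x^k)\le\Big(1-\frac1\kappa\Big)^k\mathrm{dist}_X^2(x^0),\tag{2}$$
where the second bound assumes (1).

### 2.1. Efficient words

A *trajectory* along a word $U=w_1\cdots w_{|U|}$ over $[m]$ is a sequence $x^t=\Pi_{X_{w_t}}(x^{t-1})$ with arbitrary $x^0$. Its *energy* is $\mathcal E=\sum_t\|x^t-x^{t-1}\|^2$. For $x^+=\Pi_Y(x)$ and $y^+=\Pi_Y(y)$, the optimality condition of the projection gives
$$\|x^+-y\|^2\le\|x-y\|^2-\|x^+-x\|^2+2\|x^+-x\|\,\mathrm{dist}_Y(y),\tag{3}$$
$$\|x^+-y^+\|^2\le\|x-y\|^2-\|(x^+-x)-(y^+-y)\|^2.\tag{4}$$
Summing (3), we obtain for every $y$
$$\mathcal E\le2\|x^0-y\|^2+4\sum_t\mathrm{dist}^2_{X_{w_t}}(y).\tag{5}$$

In the next definition and in Section 4, $m$ is a power of two and
$$f(x)=\frac1m\sum_{i=1}^m\mathrm{dist}^2_{X_i}(x).$$
Both $f$ and $\sqrt f$ are convex. A word $U$ is *balanced* if no letter occurs in it more than $3|U|/m$ times.

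**Definition 1 (Efficiency).** Let $s,\tau\ge1$. A balanced word $U$ is *$(s,\tau)$-efficient* if, for every $H$, all nonempty closed convex sets $X_i$ and every trajectory along $U$, some point $y$ satisfies
$$f(y)\le s\,\mathcal E/|U|,\qquad\|y-x^{|U|}\|^2\le\tau\mathcal E.$$
It is *$s$-efficient on average* if the first inequality always holds for $y=\hat x^{|U|}$. Such a word is $(s,|U|)$-efficient.

The cyclic word $1\,2\cdots m$ is $m^2$-efficient on average, since every iterate lies within $\sqrt{m\mathcal E}$ of every set. Our aim is to replace $m^2$ by an absolute constant.

### 2.2. Discussion

We first check that $\kappa$ is the right benchmark on every instance.

**Proposition 1.** *Let $X\ne H$, and let $\kappa<\infty$ be the smallest constant in (1). The randomized method needs at least $\kappa/4$ steps to halve the root mean square distance to $X$ from every starting point.*

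*Proof*: Inequality (3) with $y=x^0$ gives $\mathbf E\|x^k-x^0\|^2\le2kF(x^0)$. Hence the supremum of $\|\mathrm{dist}_X(x^k)\|_2/\mathrm{dist}_X(x^0)$ over $x^0\notin X$ is at least $1-\sqrt{k/\kappa}$. ∎

The proof of (2) uses that the next index is independent of the current iterate. If we run through all words of length $L$, one after another, the iterate may be correlated with the word about to be applied. Section 3 shows how to list the words so that this correlation is bounded by the action of the trajectory. In Section 4 we insert copies of an $s$-efficient word, which makes the action at most of order $\sqrt s$ times the energy. The new word is more efficient than the old one whenever $s$ exceeds an absolute constant.

## 3. Decorrelation

In this section $x=(x_t)$ is a sequence in $H$ indexed by $\mathbb Z/T\mathbb Z$, and $\mathbf E_t$ is the average over this group.

### 3.1. Properties of the action

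**Definition 2 (Action).** The action $\mathcal A(x)$ is the minimum of $\mathbf E_t(\alpha_t+\beta_t)$ over all real sequences $\alpha,\beta$ such that
$$\langle x_t-x_{t+1},x_{t'}\rangle\le\alpha_t+\beta_{t'}\qquad\forall t,t'.\tag{6}$$

The action is nonnegative, homogeneous of degree two and invariant under translations of $H$.

**Lemma 1.** *For $n\ge1$ we have $\mathbf E_t\|x_{t+n}-x_t\|^2\le2n\mathcal A(x)$. If the indices are cut into consecutive blocks of length $\ell$, then:*

*(a) the mean square distance from $x_t$ to the average of its block is at most $\ell\mathcal A(x)$;*

*(b) the sequence of block averages has action at most $\ell\mathcal A(x)$.*

*Proof*: We have $\mathbf E_t\|x_t-x_{t+n}\|^2=2\,\mathbf E_t\langle x_t-x_{t+n},x_t\rangle$. Telescoping and (6) give the first claim. The quantity in (a) is at most $\frac1\ell\sum_{n<\ell}\mathbf E_t\|x_{t+n}-x_t\|^2$, which proves (a). For (b), let $\bar x_b$ be the average over block $b$. Then
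$$\langle\bar x_b-\bar x_{b+1},\bar x_{b'}\rangle\le\frac1\ell\sum_{t\in b}\sum_{i=0}^{\ell-1}\alpha_{t+i}+\sum_{t'\in b'}\beta_{t'},$$
and the two terms have means $\ell\,\mathbf E_t\alpha_t$ and $\ell\,\mathbf E_t\beta_t$. ∎

A *listing* of a finite set $\Omega$ is a sequence $\sigma_1,\dots,\sigma_T$ in which all elements of $\Omega$ occur equally often.

**Theorem 1.** *There is an absolute constant $B$ such that every set $\Omega$ with $2^N$ elements, $N\ge1$, has a listing satisfying*
$$\mathbf E_t\langle x_t,g(\sigma_t)\rangle\le B\sqrt{\mathcal A(x)}\,\|g\|_2\tag{7}$$
*for every $H$, every sequence $x$ and every $g:\Omega\to H$ of mean zero.*

Chaining alone gives $B\lesssim N$. To remove the dependence on $N$ we pass repeatedly to larger sets, and we need a way to measure the smoothness of functions on them.

### 3.2. Sources and views

**Definition 3 (Source).** A *source* with integer parameters $M\ge2$ and $\nu\ge8$ is a set $\Omega$ with $2^N$ elements, together with a library of at most $M$ functions $\Omega\to\{\pm1\}$. A *chart* is an $N$-tuple $c$ of library functions that maps $\Omega$ bijectively onto $\{\pm1\}^N$. We require that some chart exists, so $N\le M$.

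For $\emptyset\ne I\subseteq[N]$, the *character* $\chi_{c,I}=\prod_{i\in I}c_i$ has mean zero and degree $|I|$. Over all charts, there are at most $M^{2d}$ characters of degree at most $d$. For a mean zero function $g=\sum_I\hat g(I)\chi_{c,I}$ define
$$|g|_{c,\nu}^2=\sum_I4^{|I|/\nu}\|\hat g(I)\|^2,\qquad|g|_\nu=\min\Big\{\sum_c|g_c|_{c,\nu}:\ g=\sum_cg_c,\ \mathbf Eg_c=0\Big\}.$$
These are norms, and $|g|_{2\nu}\le|g|_\nu$. A listing has *constant $B$ for the source* if (7) holds with $|g|_\nu$ in place of $\|g\|_2$.

A *$\nu$-view* $V$ of $\omega\in\Omega$ is generated as follows. Draw a chart $c$ from some fixed distribution. Keep each bit of $c(\omega)$ independently with probability $2^{-1/\nu}$, and otherwise replace it by a uniform bit. The view consists of $c$ and the resulting bits.

**Lemma 2.** *If $\mathbf E\varphi(V)=0$, then $g(\omega)=\mathbf E[\varphi(V)|\omega]$ satisfies $|g|_\nu\le\|\varphi(V)\|_2$. Conversely, every $g$ of mean zero has such a representation with equality, for a suitable distribution of the chart.*

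*Proof*: If chart $c$ has probability $\lambda_c$ and $\varphi_c=\varphi(c,\cdot)$, then
$$g=\sum_c\lambda_c\sum_{I\ne\emptyset}2^{-|I|/\nu}\hat\varphi_c(I)\chi_{c,I}.\tag{8}$$
Thus $|g|_\nu\le\sum_c\lambda_c\|\varphi_c\|_2\le\|\varphi(V)\|_2$. For the converse, take an optimal decomposition of $g\ne0$. Put $\lambda_c=|g_c|_{c,\nu}/|g|_\nu$ and, when $\lambda_c>0$, $\hat\varphi_c(I)=2^{|I|/\nu}\hat g_c(I)/\lambda_c$. ∎

**Lemma 3.** *Every source has a listing with constant $B\lesssim\nu\log M$.*

*Proof*: Consider a listing that is a concatenation of orderings of $\Omega$. Let $E_j$ average over consecutive blocks of length $2^j$, and regard $g$ as the sequence $g(\sigma_t)$. The operators $E_{j-1}-E_j$ are orthogonal projections, and $E_Ng=0$. Lemma 1(a) therefore gives
$$\mathbf E_t\langle x_t,g(\sigma_t)\rangle\le\sqrt{\mathcal A(x)}\sum_{j=1}^N[g]_j,\qquad[g]_j=2^{j/2}\|(E_{j-1}-E_j)g\|_2.\tag{9}$$

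We use the following consequence of [1]. For any Euclidean vectors $v_i$ of norm at most one, there are random signs $\varepsilon_i$ with $\mathbf E\langle z,\sum_i\varepsilon_iv_i\rangle^2\le40\|z\|^2$ for all $z$.

Construct a random ordering of $\Omega$ by repeated halving. Put $d_j=\lfloor j/(8\log M)\rfloor$ and $D_j=M^{2d_j}\le2^{j/4}$. To halve a set $S$ of size $2^j$, split it into pairs $(\omega_i,\omega_i')$ and take
$$v_i=\frac1{\sqrt2}\Big(e_i,\ \Big(\frac{\chi(\omega_i)-\chi(\omega_i')}{2\sqrt{D_j}}\Big)_{\chi}\Big).$$
Here the $e_i$ are orthonormal and $\chi$ ranges over the characters of degree at most $d_j$. The sign $\varepsilon_i$ decides which member of pair $i$ goes to the first half.

On $S$ we have $(E_{j-1}-E_j)g=\pm2^{-j}\sum_i\varepsilon_i(g(\omega_i)-g(\omega'_i))$. The sum has mean square $\lesssim\sum_{\omega\in S}\|g(\omega)\|^2$ for every $g$, and $\lesssim D_j$ when $g$ is one of the above characters.

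Approximate the law of the ordering by a rational law that is at most twice as large. Concatenate the orderings with the corresponding multiplicities. For this listing,
$$[g]_j\lesssim\|g\|_2\quad\text{for all }g,\qquad[\chi]_j\lesssim\sqrt{D_j}\,2^{-j/2}\quad\text{if }\deg\chi\le d_j.$$
Suppose $|g|_{c,\nu}\le1$. The part of $g$ of degree above $d_j$ has $L^2$ norm at most $2^{-d_j/\nu}$, and the norms of the other coefficients sum to at most $\sqrt{D_j}$. Hence $[g]_j\lesssim2^{-d_j/\nu}+2^{-j/4}$, whose sum over $j$ is $\lesssim\nu\log M$. The general case follows by decomposing $g$ over the charts. ∎

### 3.3. Removing the logarithm

**Lemma 4.** *Consider a source with parameters $(M,\nu)$, and let $\rho\in\{\frac12,\frac14,\dots\}$. There is a second source with parameters $(M',2\nu)$, where $\log M'\lesssim\nu\log(1/\rho)\log M$, with the following property. If the second source has a listing with constant $B'$, then the first has a listing with constant*
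$$9\rho^{-2}+6\rho B'.$$

*Proof*: **Step 1: the new source.** Put
$$d=2\nu\log(1/\rho),\qquad D=M^{2d},\qquad R=(10D/\rho)^{16},\qquad\Omega'=\Omega^R.$$
Call a character *low* if its degree is at most $d$.

We use the following theorem of Zhai [16]. A sum of $R$ i.i.d. centered vectors in $\mathbb R^D$, each of norm at most $\beta$, is within $2$-Wasserstein distance $5\sqrt D\beta(1+\ln R)$ of the centered Gaussian with the same covariance.

Apply it to the vector of low characters, with $\beta=\sqrt D$. Since the Gaussian is symmetric, the sum and its negative are within distance $10D(1+\ln R)\le R^{1/4}$ of each other. Lift an optimal coupling to $\Omega'\times\Omega'$ with uniform marginals. By Birkhoff's theorem, some bijection $\pi$ of $\Omega'$ does at least as well. Thus, for every low $\chi$,
$$e_\chi(\omega)=\sum_{b=1}^R\big(\chi(\omega_b)+\chi((\pi\omega)_b)\big)\quad\text{satisfies}\quad\|e_\chi\|_2\le R^{1/4}.$$

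The new library contains $h(\omega_b)$ and $h((\pi\omega)_b)$ for all $b\in[R]$ and all old library functions $h$. In addition, for each low $\chi$ we sort $\Omega'$ by the value of $e_\chi$ and include the $RN$ binary digits of the rank, written as signs. We may take $M'=3DRM$, which satisfies the claimed bound.

The function $e_\chi$ has mean zero, is monotone in its rank, and has total variation at most $4R$. Its mean square distance from its conditional expectation given the leading $j$ digits is therefore at most $16R^22^{-j}$. In the rank chart, this bounds its Fourier weight above degree $j$, so $\sum_I2^{|I|/2}\hat e_\chi(I)^2\le81R^2$. Since $\nu\ge8$, Hölder's inequality gives
$$|e_\chi|_{2\nu}^2\le\sum_I2^{|I|/8}\hat e_\chi(I)^2\le\|e_\chi\|_2^{3/2}(81R^2)^{1/4}\le3R^{7/8}\le\rho^2R/D.\tag{10}$$

Given a listing of $\Omega'$ with constant $B'$, replace each entry $\omega$ by the block $(\omega,\pi\omega)$ of length $2R$. This produces a listing $\sigma$ of $\Omega$. To bound its constant we may assume $\mathbf E_tx_t=0$, $\mathcal A(x)\le1$ and $|g|_\nu\le1$. Let $\alpha,\beta$ be optimal in (6), and put $\gamma=\mathbf E_t\langle x_t,g(\sigma_t)\rangle$.

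**Step 2: an auxiliary proximal sequence.** By Lemma 2, write $g=\mathbf E[\varphi(V)|\omega]$ with $\|\varphi(V)\|_2\le1$. Put $W=R/\rho$ and $n=R+W$.

Choose a uniformly random half-block, with positions $u+1,\dots,u+R$. Its entries are independent and uniform in $\Omega$. Let $\tilde V_b$ be a view of $\sigma_{u+b}$, generated independently for each $b$. Choose also an independent uniform offset $o\in\{0,\dots,W-1\}$. Since $R$ divides $W$, the position $t_0=u-o$ is uniform in $\mathbb Z/T\mathbb Z$.

Define $V_1,\dots,V_n$ as follows. Independently for each $b\in[R]$, set $V_{o+b}=\tilde V_b$ with probability $\rho$. Let all remaining $V_i$ be fresh views of independent uniform elements. Then $V_1,\dots,V_n$ are i.i.d.

Consider the convex function
$$\Psi(y)=\max_t\{\langle x_t-x_{t+1},y\rangle-\alpha_t\},$$
which satisfies $\Psi(x_t)\le\beta_t$. Starting from $y_0=0$, define
$$z_i=y_{i-1}+\varphi(V_i),\qquad y_i=\arg\min_y\Big\{\Psi(y)+\tfrac12\|y-z_i\|^2\Big\}.$$
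Since $z_i-y_i\in\partial\Psi(y_i)$, we have for $t=t_0+i$
$$\langle z_i-y_i,x_t-y_i\rangle\le\Psi(x_t)-\Psi(y_i)\le\alpha_t+\beta_t-\langle x_t-x_{t+1},y_i\rangle.$$
Using $\langle z_i-y_i,y_i\rangle\le\frac12\|z_i\|^2-\frac12\|y_i\|^2$, we get
$$\langle\varphi(V_i),x_t\rangle+\langle y_{i-1},x_t\rangle-\langle y_i,x_{t+1}\rangle\le\alpha_t+\beta_t+\tfrac12\|z_i\|^2-\tfrac12\|y_i\|^2.$$

Sum over $i$ and take expectations. The first terms contribute $\rho R\gamma$, and $\mathbf E\|z_i\|^2\le\mathbf E\|y_{i-1}\|^2+1$. Put $Y=y_n-\mathbf Ey_n$. Since $\mathbf Ex_{t_0+n+1}=0$, we obtain
$$\rho R\gamma\le\tfrac32n+\mathbf E\langle Y,x_{t_0+n+1}\rangle.$$
The proximal map is nonexpansive. Hence $\mathrm{Var}\,y_i\le\mathrm{Var}\,y_{i-1}+1$, and $y_n$ is $1$-Lipschitz in each $\varphi(V_i)$. It follows that
$$\|Y\|_2^2\le n,\qquad\|\mathbf E[Y|V_i]\|_2\le1.\tag{11}$$

Let $\bar x$ be the average of $x$ over the block containing the chosen half-block. Let $t'$ be a uniform position in that half-block, so that $t'$ is uniform in $\mathbb Z/T\mathbb Z$. Given $t'$, the lag $t_0+n+1-t'$ is uniform on $W$ values in $[n]$. By Lemma 1,
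$$\|x_{t_0+n+1}-\bar x\|_2\le\sqrt{n(n+1)/W}+\sqrt{2R}\le3\sqrt n.$$
As $n\le2R/\rho$, we conclude that $\rho R\gamma\le9R/\rho+\mathbf E\langle Y,\bar x\rangle$.

The conditional expectation $\mathbf E[Y|u]$ depends only on the entries of the half-block. Call this function $G:\Omega'\to H$; it has mean zero. By Lemma 1(b), the block averages have action at most $2R$. The property of the listing of $\Omega'$ now gives
$$\rho R\gamma\le9R/\rho+\tfrac12B'\sqrt{2R}\;|G+G\circ\pi|_{2\nu}.\tag{12}$$

**Step 3: the first-order part cancels.** Let $Y=\sum_{\emptyset\ne J\subseteq[n]}Y_J$ be the orthogonal (Hoeffding) decomposition with respect to $V_1,\dots,V_n$. Then
$$\mathbf E[Y|\tilde V]=\mathbf E_o\sum_{\emptyset\ne J\subseteq o+[R]}\rho^{|J|}Y_J(\tilde V_{J-o}).$$
Each $J$ occurs for at most $R$ offsets. By (11), the terms with $|J|\ge2$ have total squared norm at most $\rho^4nR/W\le2\rho^4R$.

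The terms with $|J|=1$ sum to $\rho\sum_b\psi_b(\tilde V_b)$, where $\psi_b=\frac1W\sum_oY_{\{o+b\}}$. Again by (11), $\|\psi_1\|_2\le1$ and $\|\psi_b-\psi_1\|_2\le2R/W=2\rho$. Thus
$$\mathbf E[Y|\tilde V]=\rho\sum_{b=1}^R\psi_1(\tilde V_b)+Z(\tilde V),\qquad\mathbf EZ=0,\quad\|Z\|_2^2\le6\rho^4R.$$
The tuple $\tilde V$ is a $\nu$-view of an element of $\Omega'$, in a concatenation of old charts. Lemma 2 yields
$$G(\omega)=\rho\sum_b\bar\psi(\omega_b)+G_1(\omega),\qquad|G_1|_{2\nu}\le\sqrt6\,\rho^2\sqrt R,$$
where $\bar\psi=\mathbf E[\psi_1(V)|\,\cdot\,]$.

Expand $\bar\psi$ as in (8) and split it at degree $d$:
$$\bar\psi=\sum_{\chi\text{ low}}v_\chi\chi+\psi_{\rm high},\qquad\sum_\chi\|v_\chi\|\le\sqrt D,\qquad|\psi_{\rm high}|_{2\nu}\le2^{-d/(2\nu)}=\rho.$$
Represent $\psi_{\rm high}$ by a $2\nu$-view and add $R$ independent copies. Lemma 2 gives $|\sum_b\psi_{\rm high}(\omega_b)|_{2\nu}\le\rho\sqrt R$. This bound and the bound on $G_1$ also hold after composition with $\pi$, because the composed charts belong to the new source.

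Finally, the low part of $G+G\circ\pi$ is $\rho\sum_\chi v_\chi e_\chi$. By (10) its norm is at most $\rho^2\sqrt R$. Altogether,
$$|G+G\circ\pi|_{2\nu}\le(2\sqrt6+2+1)\rho^2\sqrt R\le8\rho^2\sqrt R.$$
Substitution in (12) gives $\gamma\le9\rho^{-2}+6\rho B'$. ∎

*Proof of Theorem 1*: Start from a single chart, with $M_0=\nu_0=\max(N,8)$, so that $|g|_{\nu_0}\le2\|g\|_2$. Apply Lemma 4 successively with $\rho_j=2^{-j^2}$, $j=1,\dots,J$, and apply Lemma 3 to the last source. The first source then has a listing with constant at most
$$\sum_{j=1}^J9\rho_j^{-2}\prod_{i<j}(6\rho_i)+C\nu_J\log M_J\prod_{i\le J}(6\rho_i).$$
We have $\prod_{i\le j}(6\rho_i)=2^{-j^3/3+O(j^2)}$, so the sum is bounded by an absolute constant. Moreover, $\nu_j=2^j\nu_0$ and $\log M_j\lesssim\nu_{j-1}j^2\log M_{j-1}$. For fixed $N$ this gives $\nu_J\log M_J=2^{O(J^2)}$. The last term is therefore at most one when $J$ is large enough. ∎

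## 4. Construction of efficient words

### 4.1. Concatenation

Let $U$ be $(s,\tau)$-efficient, and let $K\ge\tau$ and $L$ be integers with $K|U|\le L\le7K|U|$. For each $\sigma\in\Omega$, let $G(\sigma)$ be a balanced word of length $L$. Let $\sigma_1,\dots,\sigma_T$ be a listing that satisfies (7) with some constant $B\ge1$. Form the balanced word
$$U'=U^{KT}\;\big(U^KG(\sigma_1)\big)\cdots\big(U^KG(\sigma_T)\big).\tag{13}$$
We call $U^KG(\sigma_r)$ the $r$th *row*.

**Lemma 5.** *Consider a trajectory along $U'$ with energy $\mathcal E$. Let $u_r$ and $v_r$ be its points at the beginning and at the end of $G(\sigma_r)$, and let $r$ be uniform in $[T]$. There is a point $\bar y$ such that $f(\bar y)\le7s\mathcal E/(TL)$, $\|\bar y-v_T\|^2\lesssim\sqrt s\,\mathcal E$ and*
$$\Delta:=\mathbf E\|u_r-\bar y\|^2-\mathrm{Var}(v_r|\sigma_r)\lesssim B^2\sqrt s\,\mathcal E/T.\tag{14}$$

*Proof*: Put $\Lambda=\sqrt s$. Suppose that $x$ precedes $x'$ within a balanced word of length $\ell$, on which the energy is $\mathcal E'$. By (3),
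$$\|x'-y\|^2\le\|x-y\|^2+\Lambda\mathcal E'+3\ell f(y)/\Lambda\qquad\forall y.\tag{15}$$

Apply Definition 1 to the copy of $U$ with least energy in the prefix $U^{KT}$. This gives a point $z$ with $f(z)\le s\mathcal E/(KT|U|)$, within $\sqrt{\mathcal E}$ of the end of that copy. Since $|U'|\le9KT|U|$, (15) shows that all later iterates satisfy $\|x-z\|^2\lesssim\Lambda\mathcal E$. We place the origin at $z$.

Let $\mathcal E_r$ be the energy of row $r$. The copy of $U$ with least energy in this row gives a point $y_r$ with $f(y_r)\le s\mathcal E_r/(K|U|)$, within $\sqrt{\mathcal E_r}$ of the end of that copy. A row has length at most $8K|U|$, so on any row the last term of (15) at $y_r$ is at most $24\Lambda\mathcal E_r$. Consequently,
$$\|v_r-y_r\|^2\lesssim\Lambda\mathcal E_r,\qquad\|v_{r+1}-v_r\|^2\lesssim\Lambda(\mathcal E_r+\mathcal E_{r+1})\quad(r<T).\tag{16}$$

For $r<T$, apply (15) on row $r+1$ with $y=y_{r'}$, and then replace $y_{r'}$ by $v_{r'}$. We obtain
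$$2\langle v_r-v_{r+1},v_{r'}\rangle\le\big[\|v_r\|^2-\|v_{r+1}\|^2+\Lambda\mathcal E_{r+1}+\|v_r-v_{r+1}\|^2\big]+\big[24\Lambda\mathcal E_{r'}+\|v_{r'}-y_{r'}\|^2\big].$$
For the remaining cyclic index, $\langle v_T-v_1,v_{r'}\rangle\lesssim\Lambda\mathcal E$. These bounds have the form (6). Telescoping and (16) give $\mathcal A(v)\lesssim\Lambda\mathcal E/T$. Taking $g=\mathbf E[v_r|\sigma_r]-\mathbf Ev_r$ in (7), we get
$$\mathrm{Var}\,\mathbf E[v_r|\sigma_r]\le B^2\mathcal A(v)\lesssim B^2\Lambda\mathcal E/T.$$

Let $\bar y=\mathbf Ey_r$. Convexity gives $f(\bar y)\le s\mathcal E/(TK|U|)\le7s\mathcal E/(TL)$. By (16), $\|\mathbf Ev_r-\bar y\|^2\lesssim\Lambda\mathcal E/T$. Hence both $\|u_1-\bar y\|^2$ and $\|v_T-\bar y\|^2$ are $\lesssim\Lambda\mathcal E$. Applying (15) between $v_r$ and $u_{r+1}$ with $y=\bar y$, and summing over $r$, gives
$$\mathbf E\|u_r-\bar y\|^2-\mathbf E\|v_r-\bar y\|^2\lesssim\Lambda\mathcal E/T.$$
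Now (14) follows from the identity
$$\mathbf E\|v_r-\bar y\|^2=\mathrm{Var}(v_r|\sigma_r)+\mathrm{Var}\,\mathbf E[v_r|\sigma_r]+\|\mathbf Ev_r-\bar y\|^2.\qquad∎$$

### 4.2. An absolute constant

**Theorem 2.** *There is an absolute constant $s_*$ such that, for every power of two $m$, some word over $[m]$ is $s_*$-efficient on average.*

*Proof*: Suppose that $U$ is $s$-efficient on average and contains every letter. Take a large multiple $K\ge|U|$ of $m$, and put $L=7K|U|$ and $\Omega=[m]^L$.

For $\sigma\in\Omega$, let $\theta$ be the first time at which some letter has occurred $2L/m$ times, with $\theta=L$ if there is none. Let $G(\sigma)$ consist of the first $\theta$ letters of $\sigma$, padded to length $L$ in cyclic order. This word is balanced. By the Chernoff bound, $\varepsilon:=\mathbf P(\theta<L)\le me^{-L/(3m)}$. We fix $K$ so large that $2\varepsilon L^2\le1$.

Form $U'$ by (13), with the listing of Theorem 1. Its length is $P=9KT|U|$. Fix a trajectory along $U'$. For uniform $r$, let $x^0=u_r,\dots,x^L=v_r$ be its part along $G(\sigma_r)$. Let $\mathcal F_t$ be generated by the first $t$ letters of $\sigma_r$, and put $\mu_t=\mathbf E[x^t|\mathcal F_t]$.

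Apply (4) to $x^t$ and $\mu_t$. The projection of $\mu_t$ is $\mathcal F_{t+1}$-measurable. On the event $\{t<\theta\}\in\mathcal F_t$, the next letter is conditionally uniform. Using $\|a-b\|^2\ge\frac12\|b\|^2-\|a\|^2$, we obtain
$$\mathrm{Var}(x^{t+1}|\mathcal F_{t+1})\le\mathrm{Var}(x^t|\mathcal F_t)+\mathbf E\|x^{t+1}-x^t\|^2-\tfrac12\mathbf E[1_{t<\theta}f(\mu_t)].$$
Summing and using (14),
$$\sum_{t<L}\mathbf E[1_{t<\theta}f(\mu_t)]\le2\Delta+2\mathcal E/T\lesssim\sqrt s\,\mathcal E/T.\tag{17}$$

Since $\mathbf E[1_{t<\theta}x^t]=\mathbf E[1_{t<\theta}\mu_t]$, the average $\hat x$ of the whole trajectory is the convex combination
$$\hat x=\frac TP\sum_{t<L}\mathbf E[1_{t<\theta}\mu_t]+\frac{|U|}P\sum_{\text{copies of }U}\hat x_{\rm copy}+\frac1P\sum_{\text{padding}}x.$$
We apply the convex function $\sqrt f$ and bound the three resulting sums by Cauchy–Schwarz.

1. By (17), the first is $\lesssim s^{1/4}\sqrt{\mathcal E/P}$.
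2. The copies of $U$ occupy a fraction $2/9$ of $U'$, so the second is at most $\sqrt{2s/9}\,\sqrt{\mathcal E/P}$.
3. Each row contains every letter, so $f(x)\le2L\mathcal E_r$ throughout row $r$. Only $\varepsilon T$ rows are padded. The third is thus at most $\frac LP\sqrt{\varepsilon T}\sqrt{2L\mathcal E}\le\sqrt{\mathcal E/P}$.

Hence $U'$ is $s'$-efficient on average, with
$$\sqrt{s'}= Cs^{1/4}+\tfrac12\sqrt s+1\le\tfrac34\sqrt s+C^2+1$$
for an absolute constant $C$. Starting from the cyclic word, finitely many repetitions give $\sqrt s\le4C^2+5$. ∎

### 4.3. Polynomial period

Each repetition in Theorem 2 exponentiates the length several times. To obtain short words we replace $[m]^L$ by a small family.

Identify $[m]$ with the field $\mathbb F_m$, and fix $q$ of its elements, $2\le q\le m$. Define $G_0(\sigma)=\sigma$ for $\sigma\in\mathbb F_m$. For $\sigma',\sigma''\in\mathbb F_m^{2^h}$, let $G_{h+1}(\sigma',\sigma'')$ be the concatenation of the words $G_h(\sigma'+b\sigma'')$ over the $q$ fixed elements $b$. Thus $G_h$ has length $L=q^h$. If its seed is uniform, the seeds of its $q$ blocks are uniform and pairwise independent, and so are its letters.

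**Lemma 6.** *Let $\sigma$ be uniform, and consider the trajectory along $G_h(\sigma)$ from a fixed point. If $e$ is its expected energy, then $\sum_{t<L}f(\mathbf Ex^t)\le C_hq^3e$, where $C_h$ depends only on $h$.*

*Proof*: We first allow $x^0$ to be any random vector on a finite probability space, possibly dependent on $\sigma$. Put
$$Q=\sum_{t<L}f(\mathbf Ex^t),\qquad n=\mathrm{Var}\,\mathbf E[x^L|\sigma].$$
Let $S$ and $\Gamma$ be the total increase and the total decrease of the sequence $\mathrm{Var}\,x^t$. Inequality (3) with $y=\mathbf Ex^t$ gives $S\le2\sqrt{eQ}$. We prove by induction on $h$ that
$$Q\le C_h(n+q\Gamma+q^3e).\tag{18}$$
For $h=0$ we have $\mathbf E[x^1|\sigma]\in X_\sigma$, so $Q\le n+e$.

For the induction step, let block $b$ have seed $\sigma_b$ and end at time $t_b$. By nonexpansiveness, $\mathrm{Var}(x^t|\sigma)$ is nonincreasing in $t$. Therefore
$$\mathrm{Var}\,x^t-\mathrm{Var}(x^{t'}|\sigma)\le\Gamma+n\qquad\forall t,t'.\tag{19}$$
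Condition on $\sigma_b$ and consider only the times from $t_b$ on. Let $Q_b,S_b,\Gamma_b$ be the expectations of the corresponding conditional quantities. Then $S_b\le2\sqrt{eQ_b}$, and (19) gives $\Gamma_b\le S_b+\Gamma+n$.

Each later block still has a uniform seed. By (19), the expectation of its conditional value of $n$ is at most $\Gamma+n$. The induction hypothesis, applied conditionally to these blocks, gives
$$Q_b\le C_h\big(2q(\Gamma+n)+qS_b+q^3e\big).$$
Together with $S_b^2\le4eQ_b$, this implies $S_b\le C_h'\big((\Gamma+n)/q+q^2e\big)$. Next,
$$n_b:=\mathrm{Var}\,x^{t_b}-\mathrm{Var}(x^{t_b}|\sigma_b)\le\Gamma+S_b+\mathrm{Var}\,\mathbf E[x^L|\sigma_b].$$
By pairwise independence and Bessel's inequality, the last terms sum over $b$ to at most $n$. Thus $\sum_bn_b\le C''_h(n+q\Gamma+q^3e)$. The induction hypothesis, now applied without conditioning, gives $Q\le C_h(\sum_bn_b+q\Gamma+q^3e)$. This proves (18) for $h+1$.

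For a fixed starting point, $\mathrm{Var}\,x^0=0$, so $n$ and $\Gamma$ are at most $S\le2\sqrt{eQ}$. Substitution in (18) proves the lemma. ∎

**Theorem 3.** *For every $\eta\in(0,1]$ there is $C_\eta$ such that, for every power of two $m\ge2$, an explicit word of length at most $m^{C_\eta}$ is $(C_\eta m^\eta,m^{C_\eta})$-efficient.*

*Proof*: Put $q=\lceil m^{\eta/24}\rceil$. Suppose that $U$ is $(s,\tau)$-efficient,with $s,\tau,|U|\le m^c$. Take the least $h$ such that
$$L=q^h\ge7\max(\tau|U|,\,m^3s),$$
and put $K=\lceil L/(7|U|)\rceil$. Then $h$ is bounded in terms of $c$ and $\eta$.

Let $G(\sigma)=G_h(\sigma)$ if this word is balanced. Otherwise let $G(\sigma)$ consist of $L$ letters in cyclic order. By Chebyshev's inequality, a replacement occurs with probability at most $m^2/(4L)$.

The seed set $\Omega$ has $2^N$ elements, where $N=2^h\log m$. Give it a field structure, and list it by concatenating the orderings $\omega\mapsto a\omega+b$ over all $a\ne0$ and all $b$. Then $T\le2^{3N}$. Two positions in a random such ordering carry a uniform pair of distinct elements. Hence $\|E_{j-1}g\|_2^2\le2^{1-j}\|g\|_2^2$ for $g$ of mean zero, and (9) gives (7) with $B=\sqrt2N$.

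Form $U'$ by (13), and take $\bar y$ from Lemma 5. Use (4) to compare the trajectory from $u_r$ along $G(\sigma_r)$ with the trajectory from $\bar y$ along the same word. The end point of the latter is a function of $\sigma_r$. The expected sum of squared differences between their steps is therefore at most $\Delta$.

By (5), every trajectory of length $L$ from $\bar y$ has energy at most $4Lmf(\bar y)$. So the trajectory $z^t$ from $\bar y$ along the unmodified word $G_h(\sigma)$ has expected energy
$$e\le2\Delta+2\mathcal E/T+m^3f(\bar y)\lesssim N^2\sqrt s\,\mathcal E/T.$$
For $y=\frac1L\sum_{t<L}\mathbf Ez^t$, Lemma 6 gives $f(y)\le C_hq^3e/L$. Also $\|y-\bar y\|^2\le Le$. Since $|U'|\le3TL$, the word $U'$ is $(s',\tau')$-efficient with
$$s'=C_h'q^3(\log m)^2\sqrt s,\qquad s',\tau',|U'|\le m^{c'},$$
where $c'$ depends only on $c$ and $\eta$.

Start from the cyclic word and repeat this $j$ times, where $2^{1-j}\le\eta/2$. The result has $s\le C_\eta'q^6(\log m)^4m^{\eta/2}\le C_\eta m^\eta$. ∎

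## 5. Deterministic Projection Algorithm

> **Algorithm DPA**
>
> Choose $x^0\in H$ and a word $w_1\cdots w_P$ over $[m]$. For $k\ge0$ repeat:
> 1. Set $i=w_{1+(k\bmod P)}$.
> 2. Compute $x^{k+1}=\Pi_{X_i}(x^k)$.

### 5.1. Convergence analysis

We can now prove the deterministic counterpart of (2).

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $m\ge2$ and all positive probabilities $p_1,\dots,p_m$, there is a word, of some length $P$, such that DPA satisfies the bounds below. They hold for all nonempty closed convex sets $X_1,\dots,X_m$ in any real Hilbert space, every $x^0$, and every positive multiple $k$ of $P$.*

*$(i)$ For every $y\in H$,*
$$F(\hat x^k)\le C\Big(F(y)+\frac{\|x^0-y\|^2}k\Big).$$
*In particular, $F(\hat x^k)\le C\,\mathrm{dist}_X^2(x^0)/k$ if $X\neq\emptyset$.*

*$(ii)$ If the linear regularity condition (1) holds, then*
$$\mathrm{dist}_X^2(x^k)\le\exp\Big(-\frac k{C(\kappa+P^2)}\Big)\mathrm{dist}_X^2(x^0).$$

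*Proof*: Choose a large power of two $m'$, and form a list of $m'$ sets in which $X_i$ has frequency between $p_i/2$ and $2p_i$. The function $f$ of this list satisfies $F\le f\le4F$. Take the word of Theorem 2 for the list.

Let $\mathcal E_k$ be the energy of the first $k$ steps. Averaging over the periods gives $f(\hat x^k)\le s_*\mathcal E_k/k$. Since the word is balanced, (5) gives $\mathcal E_k\le2\|x^0-y\|^2+12kf(y)$. This proves $(i)$.

For $(ii)$, consider one period of any $(s,\tau)$-efficient word, and assume only $F\le2f$. With $y$ from Definition 1, condition (1) yields
$$\mathrm{dist}_X(x^0)\le\|x^0-x^P\|+\|x^P-y\|+\sqrt{4\kappa f(y)}\le\Big(\sqrt P+\sqrt\tau+\sqrt{4s\kappa/P}\Big)\sqrt{\mathcal E}.$$
On the other hand, (3) at the point $\Pi_X(x^0)$ gives $\mathrm{dist}_X^2(x^P)\le\mathrm{dist}^2_X(x^0)-\mathcal E$. Hence
$$\mathrm{dist}_X^2(x^P)\le\Big(1-\frac P{3(P^2+\tau P+4s\kappa)}\Big)\mathrm{dist}_X^2(x^0).\tag{20}$$
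Iterating with $s=s_*$ and $\tau=P$ proves $(ii)$. ∎

**Theorem 5.** *For every $\eta\in(0,1]$ there is $C_\eta$ with the following property. For every $m\ge2$ and all positive probabilities $p_i$, there is an explicit word of length $P\le m^{C_\eta}$ such that, whenever (1) holds, DPA satisfies*
$$\mathrm{dist}_X^2(x^k)\le\exp\Big(-\frac k{C_\eta m^\eta\kappa+m^{C_\eta}}\Big)\mathrm{dist}_X^2(x^0)$$
*for every multiple $k$ of $P$.*

*Proof*: List $X_i$ exactly $\lceil mp_i\rceil$ times, and add copies of $X_1$ until the length of the list is a power of two. This length is at most $4m$, so $F\le2f$. Apply (20) to the word of Theorem 3, and enlarge $C_\eta$. ∎

By Proposition 1, Theorem 4$(ii)$ also compares the two methods instance by instance. Suppose that the smallest regularity constant of a family is finite and at least $P^2$. Then, for the worst starting point, DPA halves the distance to $X$ within an absolute constant multiple of the time needed by the randomized method.

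Some additive term depending on $m$ is unavoidable. Given any deterministic control, let $X_i=H$ for the indices used in its first $\lfloor m/2\rfloor$ steps, and $X_i=\{0\}$ otherwise. For uniform probabilities $\kappa\le2$, yet these steps make no progress.

### 5.2. Particular cases

**(i)** For a consistent system $Ax=b$ with rows $A_i\ne0$ and $p_i=\|A_i\|^2/\|A\|_F^2$, one has $\kappa=\|A\|_F^2/\lambda^{\rm nz}_{\min}(A^TA)$. Theorem 4 gives a periodic Kaczmarz method with the complexity of [13], up to an absolute factor and the additive term $P^2$. For normalized rows, the order depends only on $m$.

**(ii)** For a feasible system $Ax\le b$, the same word attains, in the same sense, the bound of [7] in terms of the Hoffman constant.

**(iii)** The theorems apply to every finitely supported stochastic approximation in the sense of [9], by treating its possible values as the sets $X_i$. This includes intersections of subfamilies and finite families of sketches. The linear rate requires that approximation to be linearly regular.

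## 6. Conclusions

For finite families of convex sets, one periodic control satisfies the randomized sublinear bound at the end of each period, up to an absolute constant. It also attains the randomized linear rate, up to an absolute constant, once $\kappa$ exceeds a threshold that depends only on the sampling probabilities. The factor $m^2$ lost by cyclic projections on ill-conditioned problems is therefore not a cost of determinism itself. We do not know whether an absolute constant can be achieved with a period polynomial in $m$.
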